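\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\def\bx{\mathbf{x}}
\def\bv{\mathbf{v}}
\def\bg{\mathbf{g}}
\def\be{\mathbf{e}}

\title{A Short Convergence Proof for Self-Triggered Time-Varying Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Fazlyab, Nowzari, Pappas, Ribeiro, and Preciado on self-triggered time-varying convex optimization. The theorem says that their algorithm enters any prescribed neighborhood of the moving minimizer after finitely many samples, stays there, and takes steps that are bounded away from zero. We derive all of this by testing the triggering functions on one fixed short interval, without studying how their roots depend on the state. The argument is self-contained, treats the second- and third-order strategies together, and bounds the number of samples needed to reach the neighborhood. The algorithm and the assumptions are unchanged.
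\end{abstract}

\begin{IEEEkeywords}
Time-varying optimization, self-triggered control, minimum inter-event time
\end{IEEEkeywords}

\section{Introduction}

This paper concerns the task of following the minimizer
\begin{equation}
\bx^\star(t):=\arg\min_{\bx\in\mathbb{R}^n} f(\bx,t),\qquad t\ge 0,
\end{equation}
of a strongly convex objective that changes continuously but can be examined only at discrete times.

One line of work samples the objective periodically and alternates between predicting the motion of the minimizer and correcting the prediction \cite{simonetto,kamijima}. Another uses a continuous-time Newton flow with a prediction term, which converges exponentially but needs the objective at every instant \cite{interior}. Fazlyab et al.\ \cite{source} connect the two by freezing the velocity of this flow between samples and letting the algorithm schedule its own next sample. Their main result \cite[Theorem~2]{source} is that the resulting method tracks $\bx^\star(t)$ to any given accuracy with a positive minimum step size. Related triggers were later developed for accelerated flows with a fixed objective \cite{vc,vmc}.

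The only earlier proof of this theorem known to us is the one in \cite{source}. It first validates each of two triggering functions by estimating the second derivative of a Lyapunov function. It then proves an asymptotic convergence theorem from the convexity of the triggering functions. Finally, it bounds the step size separately in the two phases of the algorithm. In the second phase, this requires differentiating an implicitly defined root of a cubic and examining its critical and boundary values. The step size analysis is written out for one of the two triggering functions.

\medskip
\emph{Statement of contributions:}
We replace this chain by one lemma and one inequality. The lemma obtains both triggering functions from a single splitting of the first derivative of the Lyapunov function. The inequality, \eqref{eq:key} below, holds on a fixed interval $[0,\tau]$ after every sample. It shows that neither phase can trigger in that interval, and its value at $\tau$ gives geometric decrease in the first phase. No root analysis or convexity argument is needed, and asymptotic convergence becomes a corollary rather than a prerequisite. The complete proof consists of Appendices A and B.

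The algorithm, the Lyapunov function, and the elementary bounds \eqref{eq:chain} and \eqref{eq:speed} are due to \cite{source}; we rederive the bounds. Comparing an adaptive step with a fixed admissible one is a standard device in the analysis of line searches \cite[Ch.~9]{boyd}. Expanding the residual along a Newton direction is also classical; see, e.g., \cite{polyak}. Absorbing the sampling error into the Lyapunov decrease outside a small set is familiar from sampled-data control \cite{ntk}. Our contribution is to show that these devices alone give the whole theorem.

\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_1$ for the one-norm. Subscripts on $\nabla$ indicate partial derivatives. For example, $\nabla_{\bx\bx x_i}f$ is the derivative of the Hessian in the coordinate $x_i$.

\section{Preliminaries and Problem Statement}

Throughout, $f\colon\mathbb{R}^n\times[0,\infty)\to\mathbb{R}$ satisfies the two hypotheses of \cite{source}.

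\begin{assumption}\label{as:convex}
There is $m>0$ with $\nabla_{\bx\bx}f\succeq m\mathbf{I}_n$ everywhere.
\end{assumption}

\begin{assumption}\label{as:bounds}
The function $f$ is of class $C^3$, and the following bounds hold everywhere, with positive constants:
\begin{gather*}
\|\nabla_{\bx\bx}f\|\le C_{xx},\qquad \|\nabla_{\bx t}f\|\le C_{xt},\\
\|\nabla_{\bx\bx t}f\|\le C_{xxt},\qquad \|\nabla_{\bx tt}f\|\le C_{xtt},\\
\|\nabla_{\bx\bx x_i}f\|\le C_{xxx},\qquad i=1,\dots,n.
\end{gather*}
\end{assumption}

Fix a gain $\alpha>0$ and an initial pair $(\bx_0,t_0)$. At the sampling time $t_k$, the optimizer is at $\bx_k$ and computes the velocity
\begin{equation}\label{eq:velocity}
\bv_k=-(\nabla_{\bx\bx}f)^{-1}\big(\alpha\nabla_{\bx}f+\nabla_{\bx t}f\big),
\end{equation}
with all derivatives taken at $(\bx_k,t_k)$. It then chooses a step size $h_k=t_{k+1}-t_k$ and moves along
\begin{equation}\label{eq:motion}
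\bx(t_k+s)=\bx_k+s\bv_k,\qquad 0\le s\le h_k.
\end{equation}
Progress is measured by
\[
V(\bx,t):=\tfrac12\|\nabla_{\bx}f(\bx,t)\|^2 .
\]
We abbreviate $V(t):=V(\bx(t),t)$, $V_k:=V(t_k)$, and $r_k:=\sqrt{2V_k}$. By strong convexity, $V(t)\le\epsilon$ implies $\|\bx(t)-\bx^\star(t)\|\le\sqrt{2\epsilon}/m$. The tracking task therefore takes the following form.

\begin{problem}\label{problem}
Given $\epsilon>0$, choose each $h_k$ from the information available at $t_k$ so that $V(t)\le\epsilon$ from some sample onward and $\inf_k h_k>0$.
\end{problem}

\section{Self-Triggered Strategy}

We now recall how \cite{source} solves Problem~\ref{problem} and state the results.

\subsection{Triggering Function}

Define the positive numbers
\begin{align*}
a_k&:=C_{xx}\|\bv_k\|+C_{xt},\\
b_k&:=\big(C_{xxx}\|\bv_k\|_1+2C_{xxt}\big)\|\bv_k\|+C_{xtt}.
\end{align*}
The \emph{second-order} and \emph{third-order} strategies use, respectively, the polynomials
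\begin{align}
p_k(s)&:=r_kb_ks+a_k^2s+\tfrac12a_kb_ks^2,\label{eq:second}\\
p_k(s)&:=r_kb_ks+(\alpha r_k+b_ks)\big(\alpha r_ks+\tfrac12b_ks^2\big).\label{eq:third}
\end{align}
In either case the triggering functions are
\begin{equation}\label{eq:triggers}
\begin{aligned}
\phi_k(s)&:=-2\alpha V_k+p_k(s),\\
\psi_k(s)&:=V_k+\int_0^s\phi_k(\sigma)\,d\sigma .
\end{aligned}
\end{equation}
After multiplying out, these are exactly the functions in \cite[(15), (17), (20)]{source}, written in the elapsed time $s=t-t_k$.

\begin{lemma}[Both strategies]\label{lem:bound}
For every $s\ge0$ we have $\frac{d}{ds}V(\bx_k+s\bv_k,t_k+s)\le\phi_k(s)$, and hence
\begin{equation}\label{eq:majorant}
V(\bx_k+s\bv_k,t_k+s)\le\psi_k(s).
\end{equation}
Both inequalities are strict for $s>0$, except possibly when the strategy is third-order and $V_k=0$.
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix A.
\end{IEEEproof}

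\subsection{Implementation}

Given $\epsilon>0$, Algorithm~1 of \cite{source} iterates \eqref{eq:velocity}--\eqref{eq:motion} with
\begin{equation}\label{eq:rule}
h_k:=\begin{cases}
\min\{s>0:\phi_k(s)=0\}, & V_k\ge\epsilon,\\
\min\{s>0:\psi_k(s)=\epsilon\}, & V_k<\epsilon.
\end{cases}
\end{equation}
These two cases are the first and second phases. In each, the relevant polynomial starts strictly below its threshold and tends to infinity, so $h_k$ is well defined. We let the algorithm run indefinitely, since a finite horizon only truncates it. The main theorem is as follows.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex} and~\ref{as:bounds} hold, let $\epsilon>0$, and choose the steps by \eqref{eq:rule} with either strategy. Then there are an integer $N\ge0$ and a number $\tau>0$ such that
\begin{itemize}
\item[(i)] $V(t_N)<\epsilon$, and $V(t)\le\epsilon$ for all $t\ge t_N$;
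\item[(ii)] $t_{k+1}-t_k>\tau$ for all $k\ge0$.
\end{itemize}
In (i), equality $V(t)=\epsilon$ is possible only for the third-order strategy, and only at a time $t=t_{k+1}$ with $V_k=0$.
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix B.
\end{IEEEproof}

\begin{remark}[Explicit constants]
The proof works with any $\tau\in(0,1/(2\alpha)]$ such that $p_k(\tau)\le\alpha\max\{V_k,\epsilon\}$ for all $k$. By \eqref{eq:decay}, it gives
\[
N\le 1+\frac{1}{\alpha\tau}\log\frac{\max\{V_0,\epsilon\}}{\epsilon}.
\]
Put $R:=\sqrt{2\max\{V_0,\epsilon\}}$, and let $a$ and $b$ be the upper bounds on $a_k$ and $b_k$ obtained from \eqref{eq:speed} and $\|\bv_k\|_1\le\sqrt n\|\bv_k\|$. For the second- and third-order strategies one may take, respectively,
\begin{align*}
\tau&=\min\Big\{\frac1{2\alpha},\ \frac{\alpha\epsilon}{Rb+a^2+ab/(4\alpha)}\Big\},\\
\tau&=\frac15\min\Big\{\frac1\alpha,\ \frac{\alpha\sqrt{2\epsilon}}{b}\Big\}.
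\end{align*}
The first choice is immediate from \eqref{eq:second}. For the second, set $\rho:=\sqrt{2\max\{V_k,\epsilon\}}$. Then $r_k\le\rho$, $\alpha\tau\le1/5$, and $b_k\tau\le\alpha\rho/5$, so \eqref{eq:third} gives $p_k(\tau)\le(\frac15+\frac65\cdot\frac{11}{50})\alpha\rho^2<\alpha\rho^2/2$.
\end{remark}

\subsection{Asymptotic Convergence}

The other theorem of \cite{source}, numbered Theorem~1 there, now follows at once.

\begin{corollary}
Suppose that the first rule in \eqref{eq:rule} is used for as long as $V_k>0$. Then $V_k$ decreases strictly to zero.
\end{corollary}
\begin{IEEEproof}
Since $\phi_k<0$ on $[0,h_k)$, Lemma~\ref{lem:bound} gives $V_{k+1}\le\psi_k(h_k)<V_k$. For each $\epsilon>0$, the iterates agree with those of \eqref{eq:rule} until $V_k<\epsilon$. By Theorem~\ref{thm:main}, this happens after finitely many steps.
\end{IEEEproof}

\section{Example}

Part (i) is printed in \cite{source} with the strict inequality at a single sampling time, and the accompanying argument gives $V(t)\le\epsilon$ afterward. Theorem~\ref{thm:main} contains both statements. One might also read the printed claim as asserting $V(t)<\epsilon$ at all later times. Theorem~\ref{thm:main} proves this too, apart from one exceptional case. The following example, which plays no part in the proof, shows that the exception cannot be removed.

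\begin{proposition}\label{prop:example}
There are a smooth scalar objective $f(x,t)=\frac12x^2+c(t)x$ satisfying Assumptions~\ref{as:convex} and~\ref{as:bounds}, and a choice of parameters and initial point, for which the third-order strategy has $V(t)=\epsilon$ at arbitrarily large times.
\end{proposition}
\begin{IEEEproof}
This is proved in Appendix C.
\end{IEEEproof}

\section{Conclusion}

The tracking guarantee and the minimum step size of \cite{source} both come from one estimate on a fixed interval after each sample. Beyond Lemma~\ref{lem:bound}, this estimate uses only that $p_k(s)\to0$ as $s\to0$, uniformly over samples at which $V$ is bounded. It therefore applies to other triggering functions with these two properties.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:bound}}

Drop the index $k$ from $a_k,b_k,r_k,\bv_k$, and let $\bg(s):=\nabla_{\bx}f(\bx_k+s\bv,t_k+s)$, so that $\|\bg(0)\|=r$. The chain rule gives
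\begin{align*}
\dot\bg&=(\nabla_{\bx\bx}f)\bv+\nabla_{\bx t}f,\\
\ddot\bg&=\Big(\sum_{i=1}^n v_i\nabla_{\bx\bx x_i}f+2\nabla_{\bx\bx t}f\Big)\bv+\nabla_{\bx tt}f .
\end{align*}
By \eqref{eq:velocity} and Assumption~\ref{as:bounds},
\begin{equation}\label{eq:chain}
\dot\bg(0)=-\alpha\bg(0),\qquad\|\dot\bg\|\le a,\qquad\|\ddot\bg\|\le b.
\end{equation}
Thus $\dot\bg(s)=-\alpha\bg(0)+\be$ with $\|\be\|\le bs$. The derivative of $\frac12\|\bg\|^2$ at $s$ is
\begin{align*}
\bg(s)^\top\dot\bg(s)
&=-\alpha r^2+\bg(0)^\top\be+\big(\bg(s)-\bg(0)\big)^\top\dot\bg(s)\\
&\le-2\alpha V_k+rbs+\|\dot\bg(s)\|\int_0^s\|\dot\bg(\sigma)\|\,d\sigma .
\end{align*}
Inserting $\|\dot\bg(\sigma)\|\le a$ gives the second-order $\phi_k(s)$, with $\frac12abs^2$ to spare. Inserting $\|\dot\bg(\sigma)\|\le\alpha r+b\sigma$ gives exactly the third-order $\phi_k(s)$. The latter bound is strict when $r,s>0$: either $\bg(0)^\top\be\le0<rbs$, or else $\|\dot\bg(s)\|^2<\alpha^2r^2+b^2s^2\le(\alpha r+bs)^2$. Integrating yields \eqref{eq:majorant}, with the same strictness. \hfill$\blacksquare$

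\subsection*{B. Proof of Theorem~\ref{thm:main}}

Let $W_k:=\max\{V_k,\epsilon\}$. For $0<s<h_k$ we have $\psi_k(s)<W_k$. In the first phase this is because $\phi_k<0$ there, and in the second it is the definition of $h_k$. Lemma~\ref{lem:bound} therefore gives
\begin{equation}\label{eq:invariant}
V(t_k+s)\le\psi_k(s)\le W_k,\qquad 0\le s\le h_k .
\end{equation}
In particular, $W_k$ is nonincreasing. Hence $r_k\le\sqrt{2W_0}$ and, by \eqref{eq:velocity},
\begin{equation}\label{eq:speed}
\|\bv_k\|\le\big(\alpha\sqrt{2W_0}+C_{xt}\big)/m .
\end{equation}
So the polynomials $p_k$ have uniformly bounded coefficients, degree at most three, and no constant term. We can therefore fix $\tau\in(0,1/(2\alpha)]$ such that $p_k\le\alpha\epsilon\le\alpha W_k$ on $[0,\tau]$ for every $k$. For $0<s\le\tau$, definition \eqref{eq:triggers} now gives
\begin{equation}\label{eq:key}
\begin{aligned}
\phi_k(s)&\le-2\alpha V_k+\alpha W_k,\\
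\psi_k(s)&\le(1-2\alpha s)V_k+\alpha sW_k\le(1-\alpha s)W_k ,
\end{aligned}
\end{equation}
where the second line follows by integrating the first and using $V_k\le W_k$ and $2\alpha s\le1$.

If $V_k\ge\epsilon$, the first line shows that $\phi_k<0$ on $(0,\tau]$. If $V_k<\epsilon$, the second shows that $\psi_k<\epsilon$ on $(0,\tau]$. In both cases $h_k>\tau$, which is (ii).

If $V_k\ge\epsilon$, then $\psi_k$ decreases on $[0,h_k]$, so
\begin{equation}\label{eq:decay}
V_{k+1}\le\psi_k(h_k)\le\psi_k(\tau)\le(1-\alpha\tau)V_k .
\end{equation}
Hence there is a first index $N$ with $V_N<\epsilon$, and $W_k=\epsilon$ for all $k\ge N$. Since $t_k\to\infty$ by (ii), inequality \eqref{eq:invariant} proves (i).

Finally, the right inequality in \eqref{eq:invariant} is strict for $0<s<h_k$. By Lemma~\ref{lem:bound}, the left one is strict at $s=h_k$ unless the strategy is third-order and $V_k=0$. This proves the last assertion. \hfill$\blacksquare$

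\subsection*{C. Proof of Proposition~\ref{prop:example}}

Take $m=C_{xx}=C_{xtt}=1$, $C_{xt}=2$, $\epsilon=1/8$, and a large integer $\alpha$. The constants in $O(\cdot)$ below do not depend on $\alpha$. Write $g_k:=x_k+c(t_k)$, so that $v_k=-\alpha g_k-\dot c(t_k)$.

We will construct a smooth $u=\ddot c$ with $|u|\le1$, $|\dot c|\le2$, and $|g_k|\le1/2$. Since $f_{xxx}=f_{xxt}=0$, we may choose $C_{xxx},C_{xxt}>0$ so small that these bounds imply $1\le b_k\le2$. The step $h_k$ depends only on $g_k$ and $\dot c(t_k)$, so $u$ can be chosen one step at a time. Taylor's formula gives
\begin{align*}
g_{k+1}&=(1-\alpha h_k)g_k+\int_0^{h_k}(h_k-s)\,u(t_k+s)\,ds,\\
\dot c(t_{k+1})&=\dot c(t_k)+\int_0^{h_k}u(t_k+s)\,ds .
\end{align*}

Start at $t_0=0$ with $x_0=c(0)=\dot c(0)=0$. Then $b_0=1$, $\psi_0(s)=s^4/8$, and $h_0=1$. Setting $u=1$ on this step gives $\dot c(t_1)=1$ and $g_1=1/2$, so $V_1=\epsilon$. It remains to steer $(g,\dot c)$ back to $(0,0)$.

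The next step solves $\phi_1(h_1)=0$, that is,
\[
\tfrac{\alpha}{4}(1-\alpha h_1)=\tfrac12b_1h_1+\tfrac34\alpha b_1h_1^2+\tfrac12b_1^2h_1^3 .
\]
Thus $h_1<1/\alpha$ and $1-\alpha h_1=O(\alpha^{-2})$. Let $u$ fall smoothly from $1$ to $0$ during this step. Then $g_2=O(\alpha^{-2})$ and $\dot c(t_2)=1+O(1/\alpha)$.

Whenever $g_k=O(\alpha^{-2})$, we have $\psi_k(s)=b_k^2s^4/8+O(1/\alpha)$ on $[0,2]$. It follows that $1/2<h_k<2$ and $(1-\alpha h_k)g_k=O(1/\alpha)$. Fix a smooth function $\eta$ supported in $(0,1/4)$ with integral one. On each of the next $\alpha$ steps, put
\[
u(t_k+s)=\lambda_k\eta(s)+\mu_k\dot\eta(s),\qquad\lambda_k=-\dot c(t_2)/\alpha .
\]
This changes $\dot c$ by $\lambda_k$. The parameter $\mu_k$ enters $g_{k+1}$ with coefficient one, so some $\mu_k=O(1/\alpha)$ makes $g_{k+1}=0$. In the last of these steps, also let $u$ rise smoothly from $0$ to $1$ during the final $1/\alpha$ units of time. Cancel the effect of this rise on $g_{k+1}$ and $\dot c(t_{k+1})$ by changing $\lambda_k$ and $\mu_k$ by $O(1/\alpha)$.

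For large $\alpha$ all the required bounds hold, and we arrive at a sampling time with $g=\dot c=0$ and $u=1$. Take $u$ constant near each sampling time and extend it periodically. The resulting objective is smooth, and $V(t)=\epsilon$ once in every period. \hfill$\blacksquare$

\end{document}
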